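# Risk-sensitive Markov Decision Processes with Delayed Rewards: A Horizon-free Price under General Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) under a general utility function relies on policies that read the cumulative reward before every action. In many applications, however, the reward of an action is reported only after further decisions have been made. Such a delay is harmless to a risk-neutral planner. For a risk-sensitive planner it hides part of the state at every step, so one would expect the loss to grow with the horizon.

In this paper, we show that it does not. For rewards in $[0,1]$ that arrive $d$ steps late, and utilities with slopes between $\underline\kappa$ and $\kappa$, the worst-case loss over all horizons and all finite Markov decision processes (MDPs) is $(\kappa-\underline\kappa)\big(\sqrt{d/(4\pi)}+O(d^{1/3})\big)$. The leading term is already incurred by a single decision. The key tool is a probability density that has every distribution on $[0,1]$ as a convolution factor. With a simulator, it lets a delayed agent reproduce exactly the state-action distribution of any undelayed policy, using three samples per step on average. Without a simulator, it gives regret $O(\kappa\sqrt d\,K)+\tilde O(\kappa\sqrt{H^3S^2AT})$ against the undelayed optimum, for $S$ states, $A$ actions and $K=T/H$ episodes of length $H$. Finally, for arbitrary nondecreasing utilities, the cash payment needed to compensate for the delay is exactly $nd$ in the worst case, where $n$ is the number of distinct non-degenerate reward distributions.

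## 1 Introduction

RL is increasingly used to make decisions for people who care about risk, in settings such as investment, online retail and medical treatment. Expected utility theory describes such a client by an increasing function $U$, and the agent maximizes the expectation of $U$ applied to the total reward. The standard solution adds the cumulative reward to the state [1, 2]. Wu and Xu [3] built learning algorithms for Lipschitz utilities on this enlarged state space.

A policy on the enlarged space can be executed only if the cumulative reward is known in real time. In practice, the state is often visible well before the reward. A retailer sees its inventory at once, but learns the profit on a sale only when the return period ends. An insurer knows which contracts it has written long before it knows their cost. For linear and exponential utilities this is irrelevant, because some optimal policy ignores past rewards. For other utilities it raises a basic question: *how much does the agent lose when every reward is observed $d$ steps late?*

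Each decision is now made with an error of order $\sqrt d$ in the cumulative reward, and there are $H$ decisions. An agent that disregards the real rewards and simulates its own loses $O(\kappa\sqrt H)$. It is not evident that any method can remove the dependence on $H$, even for $d=1$.

**Our Work and Contributions.** We run an undelayed policy on *shadow rewards*. These are withdrawn from a random reserve, into which the real rewards are deposited when they arrive. We construct a distribution for the reserve that is exactly restored by each withdrawal and deposit, whatever the reward distribution. Hence no error accumulates.

With a simulator, this turns any policy into a delayed policy with the same state-action law and with a return within $O(\sqrt d)$ in $L^2$ (Theorem 1). The conversion uses neither the utility nor the transition kernel. It is also stable under misspecification, which gives a regret bound without a simulator (Theorem 2). When the reward distributions are known, a refined reserve attains the leading constant $1/\sqrt{4\pi}$ (Theorem 3), and this constant is optimal (Theorem 4).

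We then consider all nondecreasing utilities and measure the loss in cash. A payment of $nd$ always compensates for the delay, and no smaller payment does so in general (Theorem 5). Thus seeing rewards one step sooner can be worth arbitrarily much, although no single reward exceeds one.

**Related Work.** Learning methods for static risk objectives, including [3] and the more recent [4, 5], output policies that read the current cumulative reward. We are not aware of earlier bounds on the cost of delaying this coordinate.

The closest line of work concerns delayed *states* [6]. Liotet et al. [7] bound the loss in Lipschitz discounted MDPs with a Lipschitz undelayed policy. Their bounds carry the effective horizon $1/(1-\gamma)$, and so does their lower bound. Chen et al. [8] bound the loss by a sum over the $H$ stages, and study regret against the best delayed policy. Our bounds require no regularity of the policy and contain no horizon factor. They use the fact that the delayed coordinate is additive and enters only the terminal utility.

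For controlled diffusions, freezing the control on intervals of length $\delta$ costs $O(\delta^{1/4})$ [10], improving Krylov's $O(\delta^{1/6})$ [9]. Under diffusive scaling with $\delta=d/H$, this corresponds to a loss of order $(Hd)^{1/4}$. Our agent may change its action between observations, so our results do not bear on the rate for frozen controls.

Several of our tools have precedents. Interleaving $d$ copies of a procedure is due to Weinberger and Ordentlich [11]. The queues in Theorem 5(a) follow Joulani et al. [12]. Using an auxiliary distribution to make a signed convolution positive appears in Ruzsa and Székely [13], and in decision theory in Pomatto et al. [14]. Our sampler uses the standard random truncation of a series; see [15].

Section 2 gives the set-up and the reserve distribution. Sections 3 and 4 treat the settings with and without a simulator. Section 5 proves the sharp upper bound, and Section 6 proves the lower bounds.

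## 2 Problem Set-up and Preliminary Analysis

### 2.1 Risk-sensitive MDP with Delayed Rewards

An MDP $M$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Given the past and the action $a_h$, the reward $r_h\sim R_h(\cdot|s_h,a_h)$ and the next state $s_{h+1}\sim P_h(\cdot|s_h,a_h)$ are independent. This is the model of [3], except that we allow arbitrary reward distributions on $[0,1]$. Write $G=\sum_{h=1}^H r_h$.

Let $\Pi_d$ be the set of policies that choose $a_h$ from $s_1,a_1,\dots,s_h$, the rewards $r_1,\dots,r_{h-d-1}$, and private randomness. Thus $\Pi_0$ is the usual class of randomized history-dependent policies, which we represent by kernels $\pi_h$. Define
$$J^d(U)=\sup_{\pi\in\Pi_d}\mathbb E^\pi[U(G)].$$
Fix $0\le\underline\kappa<\kappa$. Let $\mathcal U$ be the set of functions $U$ with $U(0)=0$ and
$$\underline\kappa(y'-y)\le U(y')-U(y)\le\kappa(y'-y)\qquad\text{for all }y\le y'.$$
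For $d\ge1$, the *price of delay* is
$$\Delta(d)=\sup_{M}\ \sup_{U\in\mathcal U}\ \big(J^0(U)-J^d(U)\big),$$
where $M$ ranges over MDPs of all sizes and horizons.

### 2.2 Shadow Reward Approach

**Definition 1 (Replica).** A *replica* of $\pi\in\Pi_0$ is a policy in $\Pi_d$ that also generates shadow rewards $\tilde r_1,\dots,\tilde r_H$, in such a way that $(s_h,a_h,\tilde r_h)_{h\le H}$ has the law of a trajectory of $\pi$.

Write $\tilde{\mathcal H}_h=(s_1,a_1,\tilde r_1,\dots,s_h)$ for the shadow history and $\tilde G=\sum_h\tilde r_h$. A replica has the same state-action law as $\pi$, so $\mathbb EG=\mathbb E\tilde G$. Its loss relative to $\pi$ therefore satisfies, for $U\in\mathcal U$,
$$\mathbb EU(\tilde G)-\mathbb EU(G)\le\kappa\,\mathbb E(\tilde G-G)^+-\underline\kappa\,\mathbb E(G-\tilde G)^+=\frac{\kappa-\underline\kappa}{2}\,\mathbb E|G-\tilde G|.\tag{1}$$

Shadow rewards are produced by the following operation.

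**Lemma 1 (Splitting).** *Let $\mu$ be a distribution, and let $g,g_0$ be probability densities with $g=g_0*\mu$. Let $Z\sim g$ and, given $Z=z$, draw $X$ from*
$$\frac{g_0(z-x)}{g(z)}\,\mu(dx).\tag{2}$$
*Then $X\sim\mu$ and $Z-X\sim g_0$, and these two variables are independent.*

*Proof.* The law of $(Z,X)$ is $g_0(z-x)\,dz\,\mu(dx)$. Substitute $z-x$ for $z$. ∎

### 2.3 A Density Divisible by Every Reward Distribution

We need a single density from which every $\mu$ on $[0,1]$ can be split. Taking $\mu$ uniform on $\{0,a\}$ shows that its characteristic function must vanish on $[\pi,\infty)$. This rules out Gaussian and compactly supported densities, and suggests a density with compactly supported Fourier transform.

**Proposition 1.** *Let $q(x)=(\cosh2-\cos2x)/(1+x^2)$. For $\theta>0$, let $f$ be the probability density proportional to $q(\theta x/10)^2$. Then $f$ is even, positive and bounded, its standard deviation is at most $12/\theta$, and*
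$$|f^{(k)}(x)|\le\theta^kf(x)\qquad\text{for all }k\ge0,\ x\in\mathbb R.$$

The proof is deferred to Appendix A. Let $\mathcal B$ be the Banach space of smooth functions with finite norm
$$\|g\|=\sup_{k\ge0,\ x\in\mathbb R}\frac{|g^{(k)}(x)|}{\theta^kf(x)}.$$
Then $\|f\|=1$, and $\|g-f\|<1$ implies $g>0$. Differentiation $\partial$ is a bounded operator on $\mathcal B$ with $\|\partial\|\le\theta$. By Taylor's theorem, $e^{-x\partial}g=g(\cdot-x)$. Convolution with a compactly supported or Gaussian distribution $\mu$ is therefore the operator
$$C_\mu=\int e^{-x\partial}\mu(dx).$$
These operators commute and preserve integrals.

**Proposition 2.** *Take $\theta=1/8$ and $\rho=e^{1/8}-1<2/15$. For every distribution $\mu$ on $[0,1]$,*
$$f_\mu=\sum_{k\ge0}(I-C_\mu)^kf$$
*is a probability density with $f_\mu*\mu=f$. Moreover, for every distribution $\nu$ on $[0,1]$,*
$$f_\mu*\nu\ge\big(1-W_1(\mu,\nu)\big)f,\tag{3}$$
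*where $W_1$ is the Wasserstein distance.*

*Proof.* For $x\in[0,1]$ we have $\|I-e^{-x\partial}\|\le\rho$, so $\|I-C_\mu\|\le\rho$. Hence $f_\mu=C_\mu^{-1}f$ has integral one, and $\|f_\mu-f\|\le\rho/(1-\rho)<1$ gives positivity.

The map $x\mapsto e^{-x\partial}$ is $\theta e^\theta$-Lipschitz on $[0,1]$. Integrating against an optimal coupling of $\mu$ and $\nu$ gives
$$\|f_\mu*\nu-f\|=\|(C_\nu-C_\mu)f_\mu\|\le\frac{\theta e^\theta}{1-\rho}W_1(\mu,\nu)\le W_1(\mu,\nu),$$
which implies (3). ∎

## 3 Algorithm Design and Horizon-free Analysis with Simulator

In this section and the next, $\theta=1/8$, so $f$ has standard deviation at most $96$. A simulator returns independent samples from any $R_h(\cdot|s,a)$, and the agent may call it during the episode.

### 3.1 Shadow Reward Execution

**Algorithm 1: Shadow Reward Execution (SRE).** The input is a policy $\pi\in\Pi_0$. Draw reserves $Z_1,\dots,Z_d$ independently from $f$. For $h=1,\dots,H$:

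1. Play $a_h\sim\pi_h(\cdot|\tilde{\mathcal H}_h)$ and observe $s_{h+1}$.
2. If $h>d$, receive $r_{h-d}$ and set $Z_h=Z_{h-d}-\tilde r_{h-d}+r_{h-d}$.
3. With $\mu=R_h(\cdot|s_h,a_h)$, repeat the following until acceptance.
   - Draw an integer $\ell\ge0$ with $\mathbb P(\ell\ge k)=3^{-k}$, and query $x,x_1,\dots,x_\ell\sim\mu$.
   - Let $F=\sum_{k=0}^{\ell}3^k\prod_{j=1}^k(I-e^{-x_j\partial})f$.
   - With probability $F(Z_h-x)/(2f(Z_h))$, accept and set $\tilde r_h=x$.

The function $F$ is an explicit combination of $2^\ell$ translates of $f$, and $\mathbb E2^\ell=2$. No distribution is estimated.

### 3.2 Theoretical Analysis

**Theorem 1.** *For every MDP, every $\pi\in\Pi_0$ and every $d\ge1$, Algorithm 1 is a replica of $\pi$. It makes three simulator calls per step in expectation, and*
$$\big(\mathbb E|G-\tilde G|^2\big)^{1/2}\le192\sqrt d.$$
*Consequently, simultaneously for all $U\in\mathcal U$, its expected utility is at least*
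$$\mathbb E^\pi U(G)-96(\kappa-\underline\kappa)\sqrt d.$$

Any method that learns an $\epsilon$-optimal undelayed policy thus yields a delayed policy within $\epsilon+96(\kappa-\underline\kappa)\sqrt d$ of $J^0(U)$. The additional cost is $3H$ expected samples per executed episode.

**Remark 1.** If $U$ is nondecreasing with a concave modulus of continuity $\omega$, Jensen's inequality bounds the loss by $\omega(\mathbb E(\tilde G-G)^+)\le\omega(96\sqrt d)$. This covers the power utilities $y^\alpha$ with $0<\alpha<1$, which are not Lipschitz.

### 3.3 Proof of Theorem 1

**Lemma 2 (Exact Sampling).** *Given $Z_h=z$, Step 3 returns a sample from $f_\mu(z-x)\mu(dx)/f(z)$ and makes three queries in expectation.*

*Proof.* We always have $\|F-f\|\le3\rho/(1-3\rho)<2/3$ and $f(z-x)\le(1+\rho)f(z)$. Thus
$$0<F(z-x)\le\tfrac53\cdot\tfrac{17}{15}f(z)<2f(z),$$
and the acceptance probability is valid. Averaging over $\ell,x_1,x_2,\dots$ gives $\mathbb EF=\sum_k(I-C_\mu)^kf=f_\mu$. One round therefore accepts a point in $dx$ with probability $f_\mu(z-x)\mu(dx)/(2f(z))$. This measure has total mass $1/2$. The expected number of rounds is two, and each round makes $3/2$ queries in expectation. Wald's identity finishes the proof. ∎

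*Proof of Theorem 1.* The algorithm uses only $r_1,\dots,r_{h-d}$ before choosing $a_{h+1}$, so it lies in $\Pi_d$. For the analysis, set $Z_{h+d}=Z_h-\tilde r_h+r_h$ for all $h\le H$. We prove the following claim by induction on $h$:

> $\tilde{\mathcal H}_h$ has the law of the history of $\pi$. Given $\tilde{\mathcal H}_h$, the variables $Z_h,\dots,Z_{h+d-1}$ are independent with density $f$.

The claim holds for $h=1$. Assume it for $h$ and condition on $(\tilde{\mathcal H}_h,a_h)$. The action uses only $\tilde{\mathcal H}_h$ and fresh randomness, so the reserves keep their joint law.

By Lemmas 1 and 2, $\tilde r_h\sim\mu$ and $Z_h-\tilde r_h\sim f_\mu$ are independent of each other and of the other reserves. The environment draws $r_h\sim\mu$ and $s_{h+1}$ independently of all these variables. Hence $Z_{h+d}$ has density $f_\mu*\mu=f$, and the variables $\tilde r_h,s_{h+1},Z_{h+1},\dots,Z_{h+d}$ are independent. This proves the claim for $h+1$.

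Summing the identities $r_h-\tilde r_h=Z_{h+d}-Z_h$ gives
$$G-\tilde G=\Sigma_1-\Sigma_0,\qquad\Sigma_0=\sum_{j=1}^dZ_j,\quad\Sigma_1=\sum_{j=1}^dZ_{H+j}.\tag{4}$$
Each of $\Sigma_0$ and $\Sigma_1$ is a sum of $d$ independent variables with density $f$, so each has $L^2$ norm at most $96\sqrt d$. The triangle inequality and (1) complete the proof. ∎

## 4 Algorithm Design and Regret Analysis without Simulator

The agent now plays $K$ episodes in an unknown MDP $M$, using policies $\sigma^1,\dots,\sigma^K\in\Pi_d$. The rewards of an episode all arrive before the next episode begins. For a known $U\in\mathcal U$, we compare the agent with the *undelayed* optimum:
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J^0(U)-\mathbb E^{\sigma^k}U(G)\big).$$

### 4.1 Preliminary Result on Misspecified Models

For a second model $M'$ on the same spaces, define
$$e_h(s,a;M,M')=\mathrm{TV}\big(P_h(\cdot|s,a),P'_h(\cdot|s,a)\big)+W_1\big(R_h(\cdot|s,a),R'_h(\cdot|s,a)\big).$$

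**Lemma 3.** *Let $\sigma$ be Algorithm 1 with input $\pi$, with its queries answered from $R'$. Then*
$$\mathbb E^\sigma_MU(G)\ge\mathbb E^\pi_{M'}U(G)-96\kappa\sqrt d-\kappa H\,\mathbb E^\sigma_M\sum_{h=1}^He_h(s_h,a_h;M,M').$$

*Proof.* We define sub-probability measures $\alpha_h$ on shadow histories. Let $\alpha_1$ be the point mass at $s_1$. Obtain $\alpha_{h+1}$ from $\alpha_h$ by appending $(a,\tilde r,s')$ with weight
$$\pi_h(a|\tilde{\mathcal H}_h)\;R'_h(d\tilde r)\;\big(1-W_1(R_h,R'_h)\big)\;\min\{P_h(s'),P'_h(s')\},$$
where the model kernels are evaluated at $(s_h,a)$. Two inequalities between measures hold:

- (i) $\alpha_h$ is at most the law of the history of $\pi$ in $M'$.
- (ii) $\alpha_h\otimes f^{\otimes d}$ is at most the law of $(\tilde{\mathcal H}_h,Z_h,\dots,Z_{h+d-1})$ under $\sigma$ in $M$.

Statement (i) is immediate. For (ii), the vector in question is a Markov chain, and its transition kernel preserves inequalities between measures. Apply this kernel to $\alpha_h\otimes f^{\otimes d}$. As in the proof of Theorem 1, the new variables are conditionally independent. Now $\tilde r_h\sim R_h'$ and $s_{h+1}\sim P_h$, and the new reserve has density $f_{R'_h}*R_h$. Inequality (3) completes the induction.

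By (ii), the mass lost from $\alpha_h$ to $\alpha_{h+1}$ is at most $\mathbb E^\sigma_Me_h(s_h,a_h;M,M')$. Since $0\le U\le\kappa H$ on $[0,H]$, statement (i) gives
$$\int U(\tilde G)\,d\alpha_{H+1}\ge\mathbb E^\pi_{M'}U(G)-\kappa H\,\mathbb E^\sigma_M\sum_he_h(s_h,a_h;M,M').$$
Identity (4) holds pathwise, and $U(G)\ge0$. Hence
$$U(G)+\kappa\Sigma_0^+\ge\big(U(\tilde G)-\kappa\Sigma_1^-\big)^+.$$
The right side is nonnegative, so by (ii) its expectation is at least its integral against $\alpha_{H+1}\otimes f^{\otimes d}$. Under $f^{\otimes d}$, the positive and negative parts of the sum have mean at most $48\sqrt d$. Therefore
$$\mathbb E^\sigma_MU(G)+48\kappa\sqrt d\ge\int U(\tilde G)\,d\alpha_{H+1}-48\kappa\sqrt d.\qquad∎$$

### 4.2 Shadow Reward Execution with Optimism

Let $\iota=\log(4HSAK^2)$ and $\beta(j)=\sqrt{2(S+\iota)/\max(j,1)}$. Let $N_h^k(s,a)$ be the number of visits to $(h,s,a)$ before episode $k$.

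**Algorithm 2: SRE-UCB.** In episode $k$:

1. Form the empirical model $\hat M^k$ from the real transitions and rewards. Define it arbitrarily at unvisited triples.
2. Let $\mathcal M^k$ be the set of models $M'$ with $e_h(s,a;\hat M^k,M')\le\beta(N_h^k(s,a))$ for all $(h,s,a)$.
3. Choose $(M^k,\pi^k)\in\mathcal M^k\times\Pi_0$ that maximizes $\mathbb E^{\pi^k}_{M^k}U(G)$ to within $\kappa/K$.
4. Run Algorithm 1 on $\pi^k$, answering its queries from $M^k$.

### 4.3 Theoretical Analysis

**Theorem 2.** *With $T=HK$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le96\kappa\sqrt d\,K+10\kappa\sqrt{H^3SA(S+\iota)T}.$$

By Theorem 4, a term of order $\kappa\sqrt d\,K$ is unavoidable in the worst case, even for a known model. The learning term does not depend on $d$ and needs no reward density. We do not claim that this term is minimax optimal, or that Step 3 is computationally efficient.

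*Proof.* Consider the first $j$ samples of one triple. By Hoeffding's inequality and a union bound over sets of states, the transition error exceeds $t$ with probability at most $2^Se^{-2jt^2}$. On $[0,1]$, $W_1$ is at most the supremum distance between distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], that distance exceeds $t$ with probability at most $2e^{-2jt^2}$. Take $t=\beta(j)/2$ and sum over triples and $j\le K$. With probability at least $1-1/(2K)$, we have $M\in\mathcal M^k$ for all $k$.

If $M\in\mathcal M^k$, then Step 3 and Lemma 3 bound the regret of episode $k$ by
$$\frac\kappa K+96\kappa\sqrt d+2\kappa H\,\mathbb E^{\sigma^k}_M\sum_h\beta\big(N_h^k(s_h,a_h)\big).$$
Otherwise it is at most $\kappa H$. Along the realized trajectories, the Cauchy–Schwarz inequality gives
$$\sum_{k,h}\max\{N_h^k(s_h^k,a_h^k),1\}^{-1/2}\le3\sum_{h,s,a}\sqrt{N_h^{K+1}(s,a)}\le3\sqrt{HSAT}.$$
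The expected regret is thus at most
$$96\kappa\sqrt d\,K+6\sqrt2\,\kappa\sqrt{H^3SA(S+\iota)T}+\kappa+\kappa H/2,$$
which implies the claim. ∎

## 5 Sharp Upper Bound with Known Reward Distributions

Algorithm 1 keeps a full reserve for each outstanding reward. To obtain the optimal constant, we pool the reserves and fill the pool with the early real rewards.

### 5.1 Theoretical Analysis

**Theorem 3.** *Suppose that, along every state-action path, the variances of any $d$ or fewer consecutive rewards sum to at most $v$. Then every $\pi\in\Pi_0$ has a replica with*
$$\mathbb E|G-\tilde G|\le2\sqrt{v/\pi}+33(1+v)^{1/3}.$$
*Since $v=d/4$ is always admissible, (1) gives*
$$\Delta(d)\le(\kappa-\underline\kappa)\Big(\sqrt{d/(4\pi)}+17(1+d/4)^{1/3}\Big).$$

### 5.2 Proof of Theorem 3

In this proof, $f$ and $\mathcal B$ are defined with $\theta=(2v+2)^{-1/3}<1$.

**Lemma 4.** *Let $\mu$ be a centered distribution on $[-1,1]$ with variance $u\le1/4$. Then $C_\mu=\exp(u\partial^2/2+\mathcal E_\mu)$, where $\mathcal E_\mu$ is a norm limit of polynomials in $\partial$ and $\|\mathcal E_\mu\|\le u\theta^3/2$.*

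*Proof.* Let $Q=C_\mu-I$. All absolute moments of $\mu$ of order at least two are at most $u$. Hence
$$\|Q-u\partial^2/2\|\le u\sum_{k\ge3}\theta^k/k!\le u\theta^3/4,$$
and $\|Q\|\le u\theta^2\le1/4$. The logarithmic series then gives $\|\log(I+Q)-Q\|\le\|Q\|^2\le u\theta^3/4$. ∎

*Proof of Theorem 3.* Let $\xi_h$ and $\tilde\xi_h$ be the real and shadow rewards minus the mean of $R_h(\cdot|s_h,a_h)$. Let $\mu_h$ be the centered reward distribution, $v_h$ its variance, and $C_h=C_{\mu_h}$. Let $\tau$ be the first $h$ with $v_1+\dots+v_h>v$, or $H$ if there is none. Then $\sum_{i\le\tau}v_i\le v+1/4$. All indices below are at least one.

*Step 1: the replica.* The agent always plays $a_h\sim\pi_h(\cdot|\tilde{\mathcal H}_h)$. For $h\le\tau$, it draws $\tilde\xi_h\sim\mu_h$ afresh. It also draws $B\sim f$ independently. For $h\ge\tau$, define
$$B_h=B+\sum_{i\le h-d}\xi_i-\sum_{\tau<i\le h}\tilde\xi_i,\qquad\varphi_h=\prod_{i\le\tau}C_i\prod_{h-d<i\le h}C_i^{-1}\,f.$$
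For $h>\tau$ we have $h>d$ and $C_{h-d}\varphi_{h-1}=C_h\varphi_h$. At such a step, the agent obtains $\tilde\xi_h$ from (2), with
$$Z=B_{h-1}+\xi_{h-d},\qquad\mu=\mu_h,\qquad g_0=\varphi_h.$$
This uses only $r_1,\dots,r_{h-d}$, as required.

*Step 2: $\varphi_h$ is a density.* Its integral is one, and $\varphi_\tau=\prod_{i\le\tau-d}C_if$ is positive. For $h>\tau$, Lemma 4 gives $\varphi_h=e^{b\partial^2/2}e^{\mathcal E}f$, where
$$b=\sum_{i\le\tau}v_i-\sum_{h-d<i\le h}v_i\ge0,\qquad\|\mathcal E\|\le(2v+\tfrac14)\,\theta^3/2\le\tfrac12.$$
Thus $\|e^{\mathcal E}f-f\|\le\sqrt e-1<1$, and $e^{\mathcal E}f$ is positive. The operator $e^{b\partial^2/2}$ is convolution with a centered Gaussian of variance $b$, so $\varphi_h$ is positive too.

*Step 3: the discrepancy stops growing at time $\tau$.* We claim that, on $\{h\ge\tau\}$ and given $\tilde{\mathcal H}_{h+1}$, the variables $B_h$ and $(\xi_i)_{h-d<i\le h}$ are independent, with laws $\varphi_h$ and $\mu_i$.

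This holds at $h=\tau$, because no real reward has yet influenced the shadow history. If it holds at $h-1$, then given $(\tilde{\mathcal H}_h,a_h)$, the variable $B_{h-1}+\xi_{h-d}$ has density $\varphi_h*\mu_h$ and is independent of $\xi_{h-d+1},\dots,\xi_{h-1}$. Lemma 1 splits it into independent parts $\tilde\xi_h\sim\mu_h$ and $B_h\sim\varphi_h$. The variables $\xi_h$ and $s_{h+1}$ are drawn independently, so the claim holds at $h$. This also shows that the policy is a replica.

Now observe that
$$G-\tilde G+B=\Big(B_H+\sum_{H-d<i\le H}\xi_i\Big)-\sum_{i\le\tau}\tilde\xi_i.$$
Given $\tilde{\mathcal H}_{H+1}$, the term in parentheses has density $\prod_{i\le\tau}C_if$. This is also the density of $B+\sum_{i\le\tau}\xi_i$ given $\tilde{\mathcal H}_{\tau+1}$. Hence $G-\tilde G+B$ has the same law as $D_\tau+B$, where $D_j=\sum_{i\le j}(\xi_i-\tilde\xi_i)$. It follows that
$$\mathbb E|G-\tilde G|\le\mathbb E|D_\tau|+2\,\mathbb E|B|\le\mathbb E|D_\tau|+31(1+v)^{1/3}.\tag{5}$$

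*Step 4: Gaussian comparison.* We use Lindeberg's replacement method. Let $\mathcal N$ be standard normal and let $\Phi(x,t)=\mathbb E|x+\sqrt t\,\mathcal N|$. Then $\Phi(x,t)\ge|x|$ and $|\partial_x^3\Phi|\le1/t$. Set
$$t_*=(1+v)^{2/3},\qquad t_0=2v+\tfrac12+t_*,\qquad t_i=t_{i-1}-2v_i.$$
For $i\le\tau$ we have $t_i\ge t_*$. Given the full past and $a_i$, the increment $\xi_i-\tilde\xi_i$ is centered, is bounded by one, and has variance $2v_i$. Compare it with $\sqrt{2v_i}\,\mathcal N$ by a third-order Taylor expansion of $\Phi(\cdot,t_i)$. The two third absolute moments sum to at most $6v_i$, so
$$\mathbb E\big[\Phi(D_i,t_i)\,\big|\,\text{past},a_i\big]\le\Phi(D_{i-1},t_{i-1})+v_i/t_*.$$
The event $\{i\le\tau\}$ is determined before step $i$. Summing over $i$ therefore gives
$$\mathbb E|D_\tau|\le\sqrt{2t_0/\pi}+(1+v)^{1/3}\le2\sqrt{v/\pi}+2(1+v)^{1/3}.$$
Together with (5), this proves the theorem. ∎

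## 6 Lower Bounds

### 6.1 Lower Bound for Lipschitz Utilities

**Theorem 4.** *For every $d\ge1$,*
$$\Delta(d)\ge(\kappa-\underline\kappa)\,\frac d2\binom{2d}{d}4^{-d},$$
*even for concave utilities and MDPs with a single decision. Hence, by Stirling's formula and Theorem 3,*
$$\Delta(d)=(\kappa-\underline\kappa)\Big(\sqrt{d/(4\pi)}+O(d^{1/3})\Big).$$

*Proof.* Take an integer $L\ge2d$ and let $U(y)=\underline\kappa y+(\kappa-\underline\kappa)\min(y,L)$. The first $d$ steps pay independent Bernoulli$(1/2)$ rewards, with sum $X$. At step $d+1$, which pays nothing, the agent chooses $z\in\{0,\dots,d\}$. Define
$$u(x,z)=\underline\kappa(x-z)-(\kappa-\underline\kappa)(z-x)^+,\qquad\bar u(z)=\mathbb Eu(X,z),$$
$$p(z)=\frac{\kappa d+\bar u(z)}{\kappa L}\in[0,2d/L].$$
With probability $p(z)$, the process moves to a state in which the remaining $L$ steps pay nothing. Otherwise each of them pays $1-z/L$.

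Since $U(L+X-z)=\kappa L+u(X,z)$ and $U(X)=\kappa X$, the expected utility given $(X,z)$ is
$$\kappa(L-d)+u(X,z)-\bar u(z)+p(z)\big(\kappa X-u(X,z)\big).$$
The last term lies in $[0,2\kappa d^2/L]$. A delayed agent chooses $z$ independently of $X$, so
$$J^d(U)\le\kappa(L-d)+2\kappa d^2/L.$$
An undelayed agent can choose $z=X$. With $X'$ an independent copy of $X$, this gives
$$J^0(U)\ge\kappa(L-d)-\mathbb E\bar u(X)=\kappa(L-d)+(\kappa-\underline\kappa)\,\mathbb E(X-X')^+.$$
Finally, $X-X'+d$ is Binomial$(2d,1/2)$, so $\mathbb E(X-X')^+=\frac d2\binom{2d}d4^{-d}$. Let $L\to\infty$. ∎

### 6.2 Lower Bound for General Increasing Utilities

Without bounds on the slope of $U$, the natural measure of loss is the payment that makes up for it. Write $U_c(y)=U(y+c)$. Call a distribution *non-degenerate* if it is not a point mass.

**Theorem 5.** *Let $n,d\ge1$.*

*(a) If the distributions $R_h(\cdot|s,a)$ include at most $n$ distinct non-degenerate ones, then $J^d(U_{nd})\ge J^0(U)$ for every nondecreasing $U$.*

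*(b) There exist such an MDP and a nondecreasing $U$ with $J^d(U_c)<J^0(U)$ for every $c<nd$.*

In particular, the horizon-free $L^2$ bound of Theorem 1 cannot be replaced by an almost sure bound that depends only on $d$.

*Proof of (a).* Draw $d$ initial samples from each non-degenerate distribution. At the $j$-th use of a distribution, take the shadow reward to be its $j$-th initial sample if $j\le d$. If $j>d$, take the real reward from its $(j-d)$-th use, which has arrived by then. Copy deterministic rewards.

By induction, the $nd$ values awaiting use have their respective laws and are independent of each other and of the shadow history. So this defines a replica of any given $\pi$. The difference $\tilde G-G$ equals the sum of the initial samples minus the sum of the values left at the end. It is therefore at most $nd$. ∎

For (b), put $m=nd$ and choose distinct $\zeta_1,\dots,\zeta_n\in(0,1/(4m)]$. Let the $i$-th distribution be the Bernoulli law with generating function $(z+\zeta_i)/(1+\zeta_i)$. Use the first distribution for a block of $d$ steps, then the second, and so on, repeating with period $m$. Let $\mu_h$ be the law used at step $h$, let $r_h\sim\mu_h$ be independent, and let $\mu^N=\mu_1\otimes\dots\otimes\mu_N$.

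A *reporting rule* of length $N$ chooses each $x_h\in\{0,1\}$, $h\le N$, from $r_1,\dots,r_{h-d}$ and private randomness. Set
$$Y_h=m-1+\sum_{i\le h}(r_i-x_i).$$
Call the rule *perfect* if $(x_1,\dots,x_N)\sim\mu^N$ and $Y_N\ge0$ almost surely.

**Lemma 5.** *For some $N$, there is no perfect rule of length $N$.*

*Proof.* Suppose that perfect rules exist for all $N$. Under a perfect rule, $Y_h\ge0$ almost surely for every $h\le N$. Indeed, the event $r_{h+1}=\dots=r_N=0$ has positive probability, is independent of $Y_h$, and implies $Y_N\le Y_h$.

For a word $\omega\in\{0,1\}^h$, let $g_\omega(z)=\mathbb E[z^{Y_h}\mid(x_1,\dots,x_h)=\omega]$. These functions have three properties.

1. Each $g_\omega$ is a power series whose coefficients are nonnegative and sum to at most one.
2. For $|\omega|=h$, we have $\sum_{b\in\{0,1\}}\mu_{h+1}(b)\,z^b\,\big(g_{\omega b}(z)-g_\omega(z)\big)=0$.
3. If step $|\omega|\ge1$ ends a block of the $i$-th distribution, then $g_\omega$ vanishes to order at least $d$ at $-\zeta_i$.

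Property 2 follows from $Y_{h+1}+x_{h+1}=Y_h+r_{h+1}$. For Property 3, the last $d$ rewards are independent of $(x_1,\dots,x_h,r_1,\dots,r_{h-d})$. Hence $g_\omega$ is $(z+\zeta_i)^d$ times a Laurent polynomial.

Call a family $(g_\omega)$, indexed by all finite words, a *tree* if it satisfies Properties 1–3. The power series in Property 1 form a compact set under locally uniform convergence in the open unit disc. Properties 2 and 3 are preserved under such limits. A diagonal argument as $N\to\infty$ therefore gives a tree with root $z^{m-1}$. Likewise, the set $\mathcal K$ of roots of trees is compact. By periodicity, every node at depth $m$ of a tree belongs to $\mathcal K$.

Choose $g^*\in\mathcal K$ that maximizes $(g(1/2),g(1/3),g(1/4),\dots)$ lexicographically. It exists because the successive sets of maximizers are nested, nonempty and compact. Take a tree with root $g^*$.

For $z\in(0,1)$, Property 2 expresses $g^*(z)$ as a convex combination, with positive weights, of the values $g_\omega(z)$ with $|\omega|=m$. Maximality then gives $g_\omega(1/j)=g^*(1/j)$ for all these words, by induction on $j\ge2$. By the identity theorem, $g_\omega=g^*$ at depth $m$. By Property 2, the same holds at all smaller depths.

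Property 3 now shows that $g^*$ vanishes to order $d$ at each of $-\zeta_1,\dots,-\zeta_n$. Since $|g^*|\le1$ in the disc, dividing by the corresponding Blaschke factors and applying the maximum principle gives
$$g^*(1/2)\le\prod_{i=1}^n\Big(\frac{1/2+\zeta_i}{1+\zeta_i/2}\Big)^d\le2^{-m}\Big(1+\frac1{2m}\Big)^m<2^{-(m-1)}.$$
This contradicts the choice of $g^*$, because $z^{m-1}\in\mathcal K$. ∎

*Proof of (b).* Fix $N$ as in Lemma 5. To each reporting rule, associate the vector
$$Q(\omega)=\mathbb P(x=\omega,\ Y_N\ge0),\qquad\omega\in\{0,1\}^N.$$
There are finitely many deterministic rules, so these vectors form a polytope $\mathcal Q$. No $Q\in\mathcal Q$ dominates $\mu^N$ coordinatewise, since its rule would then be perfect. Separate $\mu^N$ from the closed convex set of vectors dominated by some member of $\mathcal Q$. After scaling, this gives $w:\{0,1\}^N\to[0,1]$ with
$$\langle w,\mu^N\rangle>\max_{Q\in\mathcal Q}\langle w,Q\rangle.\tag{6}$$

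Now let $L=N+m$ and $U(y)=\mathbf 1\{y\ge L\}$. We build an MDP with horizon $N+1+L$. Step $h\le N$ pays $r_h\sim\mu_h$ whatever the action, and step $N+1$ pays nothing. The action at step $h+1$ is the report $x_h$, and the state records all reports. After step $N+1$, with probability $w(x)$, the remaining $L$ steps pay the deterministic total $L-\sum_hx_h$. Otherwise they pay nothing.

An undelayed agent can report $x_h=r_h$, so $J^0(U)\ge\langle w,\mu^N\rangle$. A delayed agent follows a reporting rule. With a payment $c<m$, it reaches $L$ only if the last $L$ steps pay and $c+\sum_h(r_h-x_h)\ge0$. By integrality, this implies $Y_N\ge0$. Hence $J^d(U_c)\le\max_{Q\in\mathcal Q}\langle w,Q\rangle$, and (6) finishes the proof. ∎

## 7 Conclusion

We have shown that the enlarged state space approach survives delayed rewards. For Lipschitz utilities, the worst-case loss is $(\kappa-\underline\kappa)\sqrt{d/(4\pi)}$ to leading order, however many decisions are affected. A loss of order $\sqrt d$ is achievable with only sample access to the rewards. For arbitrary nondecreasing utilities, the worst-case cash price is exactly $nd$.

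Two questions remain open. One is the true order of the second term of $\Delta(d)$. The other is whether a horizon-free bound also holds when the cumulative reward is observed with bounded error instead of delay.

## Appendix A: Proof of Proposition 1

The function $q$ is even, positive and bounded, and direct integration gives
$$q(x)=\int_0^2\sinh(2-t)\cos(tx)\,dt.$$
Fix $k\ge1$ and let $\psi(t)=t^k\sinh(2-t)$, which vanishes at $0$ and at $2$. Then $|q^{(k)}(x)|\le\big|\int_0^2\psi(t)e^{itx}dt\big|$. Two integrations by parts yield
$$(1+x^2)\,|q^{(k)}(x)|\le|\psi'(0)|+|\psi'(2)|+\int_0^2|\psi-\psi''|\,dt.$$
Here $|\psi'(2)|=2^k$ and
$$\psi-\psi''=2kt^{k-1}\cosh(2-t)-k(k-1)t^{k-2}\sinh(2-t).$$

Put $I_k=\int_0^2kt^{k-1}\cosh(2-t)\,dt$. Another integration by parts shows that
$$|\psi'(0)|+\int_0^2k(k-1)t^{k-2}\sinh(2-t)\,dt=I_k.$$
The two factors in the integrand of $I_k$ are monotone in opposite directions, so Chebyshev's integral inequality gives $I_k\le2^{k-1}\sinh2$. Since $(1+x^2)q(x)\ge\cosh2-1$, we obtain
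$$|q^{(k)}|\le2^k\,\frac{1+\frac32\sinh2}{\cosh2-1}\,q\le\tfrac52\cdot2^kq\le5^kq.$$
Leibniz's rule gives $|(q^2)^{(k)}|\le10^kq^2$. Rescaling gives $|f^{(k)}|\le\theta^kf$.

Finally, $q$ is the Fourier transform of the absolutely continuous function $\frac12\sinh(2-|t|)\mathbf 1\{|t|\le2\}$. By Plancherel's theorem,
$$\frac{\int x^2q^2\,dx}{\int q^2\,dx}=\frac{\int_0^2\cosh^2t\,dt}{\int_0^2\sinh^2t\,dt}=\frac{\sinh4+4}{\sinh4-4}<1.2^2.$$
The standard deviation of $f$ is therefore at most $12/\theta$. ∎
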